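# Direct and Indirect Effects under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl defined a path-specific effect by freezing the signals on selected arrows and solving the model again. The definition remains meaningful when the causal graph has cycles, but its identification theory has been confined to acyclic graphs. This paper gives a necessary and sufficient graphical condition for experimental identification in stable nonparametric feedback models with continuous variables and independent errors. Besides the recanting witness, there is exactly one further obstruction, and it depends on the dimensions of the variables. It is a closed walk that visits no variable more often than its dimension, reaches the outcome through a vector-valued variable, and receives two different values of the treatment. The theorem also determines which variables must be left free together in an experiment. Although the acyclic criterion can be checked in linear time, identifiability under feedback is coNP-complete, even when one variable is two-dimensional and all others are scalar.

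## 1 INTRODUCTION

Among the policy questions that motivate path-specific effects in Pearl (2001) is whether a firm should conceal a decision from a competitor. Concealment fixes no variable. It deactivates one arrow, from the decision to the competitor. But firms and competitors ordinarily react to each other, so that arrow points into a cycle. Can ordinary experiments still predict the value of concealment?

For acyclic graphs the answer is known. With independent errors, a path-specific effect is identifiable exactly when there is no *recanting witness*, that is, no mediator that must respond to both treatment values at once (Avin, Shpitser and Pearl 2005). Shpitser (2013) extended the criterion to hidden confounders, and Shpitser and Tchetgen Tchetgen (2016) developed a general theory of edge and path interventions. These works express effects as nested counterfactuals, by a recursion that does not terminate on a cycle. Pearl's original definition needs no recursion.

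Effects along selected paths have long been studied in *linear* feedback models (Bollen 1987). The closest nonparametric work is that of Shpitser, Tchetgen Tchetgen and Andrews (2017). They observe that simultaneous equations violate the independence assumptions of mediation analysis, and they obtain a symmetric mediation formula by adopting a chain graph model instead. To our knowledge, the identification question for the simultaneous equations themselves has not been addressed.[1]

This paper answers it, for every graph and every assignment of dimensions to the variables. The dimensions matter: with the same diagram and the same selected paths, an effect can be identifiable when two firms interact through one price and unidentifiable when they interact through two.

Section 2 explains this by examples. Sections 3.1 to 3.3 formulate the problem and state the criterion, and Sections 3.4 and 3.5 prove its sufficiency and necessity. Section 3.6 derives the size of the experiments required and the complexity of deciding identifiability.

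---

[1] Gong and Zhu (2021) note that their alternative path-specific effects can be defined in cyclic models, but leave that case aside. Forré and Mooij (2019) and Bongers et al. (2021) develop interventions and Markov properties for cyclic models. For uniquely solvable models with *finite* domains, the usual product formula survives (see Ferradini, Gitton and Vilasini 2025). It fails for the continuous variables considered here.

## 2 CONCEPTUAL ANALYSIS

### 2.1 Concealment without a recanting witness

Let $X$ be the decision, $A$ the firm's action, $B$ the competitor's action and $Y$ the outcome:

$$X\to A,\qquad X\to B,\qquad A\rightleftarrows B,\qquad A\to Y.$$

Under concealment the equation for $A$ receives $X=1$, the equation for $B$ receives $X=0$, and the two parties reach a new equilibrium. Each equation is used once, so there is no recanting witness.

Nevertheless, suppose that $A$ is a position in a two-dimensional product space, and that

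$$A=(\cos\alpha,\sin\alpha),\quad \alpha=\Theta+\lambda XB,\qquad B=\tfrac12(1-X)A_1,\qquad Y=A_2. \tag{1}$$

Here $\Theta$ is a uniform angle, and $\lambda\in\{0,1\}$ says whether the firm reacts to its competitor. No experiment reveals $\lambda$. When $X=0$ it drops out of the equations. When $X=1$, $B$ is a constant, so $\alpha$ is uniform for either value of $\lambda$.

Under concealment, however, $\alpha=\Theta+\frac\lambda2\cos\alpha$. The density of $\alpha$ is then $(1+\frac\lambda2\sin\alpha)/2\pi$, and $E(Y)=\lambda/4$.

The firm's reaction moves individuals around a circle while leaving their distribution unchanged. This motion becomes visible only when the cycle is closed, and the cycle is closed only under concealment.

### 2.2 The role of dimension

A line has no room for such circulation, and the effect above is identifiable if both actions are scalar. More surprisingly, it is also identifiable if $A$ remains a vector but $Y$ depends only on the scalar $B$. The joint equilibrium distribution is then unidentified, but the ambiguity does not reach $Y$.

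A scalar can also keep two cycles apart. Let $A$ and $B$ be vectors that interact through a price $Z$:

$$X\to A\rightleftarrows Z\rightleftarrows B\leftarrow X, \tag{2}$$

with $Y$ a child of $A$, $Z$ and $B$. If $Z$ is scalar, the density under concealment is

$$
\begin{aligned}
&p(a,z\mid do(x,b))\,p(b\mid do(x^*,z))+p(b,z\mid do(x^*,a))\,p(a\mid do(x,z))\\
&\qquad-\,p(a\mid do(x,z))\,p(z\mid do(a,b))\,p(b\mid do(x^*,z)),
\end{aligned}\tag{3}
$$

where $x$ is the actual decision and $x^*$ is the one the competitor assumes. If $Z$ is a pair of prices, no identifying formula exists.

### 2.3 Implications for experimental design

In an acyclic model with independent errors, one can study each equation separately, holding its parents fixed. Eq. (3) asks for more: it uses experiments in which a firm and the price adjust to each other. We will see that these experiments are indispensable, and we will determine all the sets of variables that must be studied jointly in this way.

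## 3 FORMAL ANALYSIS

### 3.1 Notation

Let $G$ be a finite directed graph on $\{X\}\cup V$, with no arrow into $X$ and none from a variable to itself. Each $i\in V$ takes values in $\mathbb R^{d_i}$. We call it a *scalar* if $d_i=1$ and a *vector* otherwise. The outcome $Y\in V$ is a scalar, and $x\ne x^*$ are two values of $X$. Walks and paths are directed and may have length zero. A walk may repeat variables, while a path may not.

A model consists of measurable equations $v_i=f_i(pa_i,u_i)$ with mutually independent errors $U_i$. A function may ignore some of its parents. We also write $f_i(v,u_i)$ when the value of $X$ is understood.

**Definition 1** (*Regular model*)
A model is regular if the following hold.

(i) There is a nonnegative matrix $\Lambda$, of spectral radius less than one, such that for all values of $X$ and $u_i$,
$$|f_i(v,u_i)-f_i(v',u_i)|\le\sum_{j\in V}\Lambda_{ij}|v_j-v'_j|.$$

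(ii) Each error has two independent parts, $U_i=(\varepsilon_i,\theta_i)$, where $\theta_i$ is arbitrary and $\varepsilon_i$ has a density on an open subset of $\mathbb R^{d_i}$. For each $\theta_i$ and each value of $X$, the function $f_i$ is continuously differentiable in $(v,\varepsilon_i)$, and is one-to-one in $\varepsilon_i$ with nonsingular Jacobian.

In scalar linear models, (i) says that the sums of products of path coefficients converge absolutely. In general, it makes the equations a contraction, with some modulus $r<1$, in a weighted maximum norm. The solution is therefore unique and remains so when variables or arrows are frozen. It also depends continuously on the frozen values.

Condition (ii) allows unobserved heterogeneity of any dimension. It holds for any smooth random mechanism to which independent continuous noise is added.

**Definition 2** (*Experimental design*)
For $S\subseteq V$, the experiment $(\xi,S)$ supplies the distribution of $V_S$ when $X$ is fixed at $\xi$ and $V\setminus S$ is fixed, for every choice of the latter values. A design is a set of experiments that includes all those with $|S|=1$ and is closed under shrinking $S$. The *full design* includes all experiments.

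A vector is fixed as a whole or left free as a whole. A quantity is *identifiable* from a design if it agrees in any two regular models, with the given graph and dimensions, that agree on the design.

### 3.2 Path-specific Effects (review)

Let $g$ be a set of arrows of $G$, and let $V^*(u)$ be the solution under $do(x^*)$. Following Pearl (2001, Definition 8), we modify the model so that every arrow outside $g$ carries its reference value, $x^*$ or $V^*_j(u)$. Let $V^g(u)$ be the solution of the modified model under $do(x)$, and let $Y^g$ be its outcome. The average $g$-specific effect is

$$SE_g=E(Y^g)-E(Y_{x^*}). \tag{4}$$

The next definition is that of Avin et al. (2005), with walks in place of paths.

**Definition 3** (*Recanting witness*)
A variable is *active* if it belongs to $V$ and lies on a walk in $g$ from $X$ to $Y$. A recanting witness is an active variable from which some walk to $Y$ uses an arrow outside $g$.

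For each child $i$ of $X$, put $x_i=x$ if $i$ is active and $X\to i$ belongs to $g$. Put $x_i=x^*$ otherwise. The *split model* supplies $x_i$ to the equation for $i$ and makes no other change. This is treatment splitting in the sense of Robins and Richardson (2010).

**Lemma 1** *If there is no recanting witness, $Y^g$ equals the outcome of the split model.*

**Proof**
Consider the variables that cannot be reached from $X$ in $g$. Their modified equations form a closed subsystem that is solved by $V^*$. Hence $V^g=V^*$ on these variables.

Let $R$ be the set of inactive variables in $V$ that have a walk to $Y$. Suppose that $j$ is active, $j\to i$ is an arrow, and $i$ has a walk to $Y$. Since $j$ is not a witness, the arrow and the walk lie in $g$, so $i$ is active. Thus all arrows between active variables lie in $g$, and $R$ has no active parent. It follows that the split solution equals $V^*$ on $R$.

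If $j\in R$ is a parent of an active variable, then either the arrow is outside $g$ or $j$ cannot be reached from $X$ in $g$. In both cases the arrow carries $V^*_j$ in the modified model. The active variables therefore solve the same equations in the two models. This proves the claim if $Y$ is active. If it is not, both outcomes equal $Y_{x^*}$. □

### 3.3 Exposed Loops: Formulation

**Definition 4** (*Exposed loop*)
A *loop* is the set $C$ of variables on a closed walk of positive length that visits each variable $i$ at most $d_i$ times. The loop is *exposed* if some path to $Y$ starts at a vector in $C$ and contains no other member of $C$.

**Definition 5** (*Tested loop*)
A design *tests* $C$ if it includes an experiment $(\xi,C)$ such that $\xi=x_i$ for every child $i$ of $X$ in $C$.

**Theorem 1** (*Experimental identification under feedback*)
*The distribution of $Y^g$ is identifiable from a design if and only if*

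(i) *there is no recanting witness, and*

(ii) *the design tests every exposed loop.*

*If either condition fails, even $E(Y^g)$ is not identifiable.*

In words, each exposed loop must be observed running freely under the treatment value that the policy gives it. No other loop needs to be tested.

Call a loop *recanting* if it is exposed and contains children $i,j$ of $X$ with $x_i\neq x_j$. These are exactly the exposed loops that the full design fails to test. The full design also supplies the second term of (4), so we obtain:

**Corollary 1** (*Graphical identification criterion*)
*$SE_g$ is identifiable from the full design if and only if there is neither a recanting witness nor a recanting loop.*

In Section 2.1, $\{A,B\}$ is a recanting loop. It ceases to be exposed if $A$ is scalar, or if $A\to Y$ is replaced by $B\to Y$. In (2), a closed walk through both firms visits $Z$ at least twice, so a recanting loop exists exactly when $d_Z\ge2$.

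### 3.4 Identification: Sufficiency

In this section the values of $X$ are absorbed into the equations. Write $P_S$ for the distribution of $V_S$ when all other variables are fixed, regarded as a function of the fixed values, and $E_S$ for its expectation. Let $F_i(\cdot\mid pa_i)$ be the distribution function of $f_i(pa_i,U_i)$ for a scalar $i$.

We give two ways of reducing the set of free variables, one for scalars and one for vectors.

**Lemma 2** (*Removing scalars*)
*Let $O\subseteq S$ be a nonempty set of scalars and let $t\in\mathbb R^O$. Then*

$$P_S(V_O\le t)=\sum_{\emptyset\ne D\subseteq O}(-1)^{|D|+1}\,E_{S\setminus D}\Big[1\{V_{O\setminus D}\le t_{O\setminus D}\}\prod_{i\in D}F_i(t_i\mid PA_i)\Big], \tag{5}$$

*where $D$ is fixed at $t_D$ in the corresponding term.*

**Proof**
Fix $u$. For $D\subseteq O$, let $v^D$ be the solution when $D$ is fixed at $t_D$, and put $e_i^D=1\{f_i(v^D,u_i)\le t_i\}$ for $i\in O$.

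For $K\subseteq O$, replace the equation of each $i\in K$ by $v_i=\max(f_i,t_i)$. The new system is still a contraction, so it has exactly one solution.[2] A solution $v$ equals $v^D$ for $D=\{i\in K:f_i(v,u_i)\le t_i\}$. Conversely, if $e_i^D=1$ on $D$ and $e_i^D=0$ on $K\setminus D$, then $v^D$ is a solution, and this rule recovers $D$ from it. Hence

$$\sum_{D\subseteq K}\ \prod_{i\in D}e_i^D\prod_{i\in K\setminus D}(1-e_i^D)=1.$$

Multiplying by $(-1)^{|K|}$ and summing over $K\subseteq O$ gives

$$\sum_{D\subseteq O}(-1)^{|D|}\prod_{i\in O}e_i^D=0.$$

For $i\notin D$ we have $e_i^D=1\{v_i^D\le t_i\}$. Moreover, $v^D$ is independent of the errors of $D$, which are mutually independent. Taking expectations yields (5). □

[2] Counting the unique fixed points of locally modified equations is a device also used by Baumeler and Wolf (2016), for finite processes without causal order. Lemma 3 combines the familiar Jacobian formula for simultaneous equations (see Spirtes 1995) with the expansion of a determinant over disjoint cycles (Mason 1956).

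**Lemma 3** (*Removing a loop*)
*Each $P_S$ has a density $q_S$, where we put $q_\emptyset=1$. For $c\in S$,*

$$q_S=\sum_C w_C\,q_{S\setminus C}\quad\text{almost everywhere}, \tag{6}$$

*where $C$ ranges over $\{c\}$ and the loops with $c\in C\subseteq S$. The function $w_C$ does not depend on $S$, and it involves only the values of $C$ and its parents. Each term is absolutely integrable in $v_S$.*

**Proof**
Condition on all $\theta_i$. Let $p_i(v;\theta_i)$ be the density of $f_i(v,\varepsilon_i,\theta_i)$ at $v_i$. Let $J_{ij}(v;\theta_i)$ be $\partial f_i/\partial v_j$, evaluated at the unique $\varepsilon_i$ that produces $v_i$, or zero if there is none. Write $J_S=(J_{ij})_{i,j\in S}$.

The map $\varepsilon_S\mapsto v_S$ is one-to-one. Its image consists of those $v_S$ for which all these $\varepsilon_i$ exist, and its Jacobian is $(I-J_S)^{-1}\operatorname{diag}(\partial f_i/\partial\varepsilon_i)$. The eigenvalues of $J_S$ have modulus at most $r$, so $\det(I-J_S)$ is bounded below by a positive constant. Changing variables and averaging over $\theta$ gives

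$$q_S(v)=E_\theta\Big[\det(I-J_S)\prod_{i\in S}p_i\Big]. \tag{7}$$

The determinant is a sum over families of disjoint cycles on the *coordinates* of $S$. Each family contributes the product of its entries of $J_S$, with one minus sign per cycle. Only cycles that follow arrows of $G$ contribute.

Project a family onto $G$ and let $C$ be the connected component of $c$, with $C=\{c\}$ if no cycle meets $c$. Each variable $i$ has equal in-degree and out-degree in the projected multigraph, both at most $d_i$. A nontrivial component thus has an Euler circuit, so $C$ is a loop. The remaining cycles form an arbitrary family on $S\setminus C$.

Define $w_C$ as the expectation of $\prod_{i\in C}p_i$ times the total contribution of the families on $C$ whose component is all of $C$. The factor $p_i$ and the rows of $J$ belonging to $i$ involve only $\theta_i$. By independence, (7) becomes (6).

Finally, the entries of $J$ are bounded. Each term of (6) is therefore bounded in absolute value by a constant times $\prod_{i\in S}E_\theta\, p_i$. By (7), this is at most a constant times $q_S$. □

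For example, take (2) with $Z$ scalar, $S=\{A,Z,B\}$ and $c=A$. Eq. (6) gives $q_{AZB}=q_Aq_{ZB}+w_{AZ}q_B$ and $w_{AZ}=q_{AZ}-q_Aq_Z$, which is (3).

To combine the two reductions, let $O\subseteq S$. Say that a loop $C\subseteq S$ is *exposed to $O$ within $S$* if some path in $S$ starts at a vector in $C$, ends in $O$, and contains no other member of $C$.

**Lemma 4** *Suppose that two regular models agree on $P_T$ whenever $T$ is a singleton or a subset of a loop exposed to $O$ within $S$. Then they agree on the distribution of $V_O$ under $P_S$.*

**Proof**
We use induction on $|S|$. The claim is trivial when $O$ is empty.

Let $D\subseteq S$ be any nonempty set each of whose members has a path within $D$ to a member of $O$. Put

$$O_D=(O\cup pa(D))\cap(S\setminus D).$$

A loop exposed to $O_D$ within $S\setminus D$ is also exposed to $O$ within $S$. Indeed, its exposing path either ends in $O$ or can be continued to $O$ through $D$, which is disjoint from the loop. By induction,

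$$\text{the two models agree on the distribution of }V_{O_D}\text{ under }P_{S\setminus D}. \tag{8}$$

*Case 1: $O$ contains only scalars.* Every nonempty $D\subseteq O$ satisfies (8), and the models share the functions $F_i$. They therefore agree on every term on the right of (5).

*Case 2: $O$ contains a vector $c$.* Every loop $C\subseteq S$ through $c$ is exposed by the path of length zero. The models thus agree almost everywhere on $q_T$ for all $T\subseteq C$. Apply (6) with $S=C$ and solve for $w_C$. Starting from $w_{\{c\}}=q_{\{c\}}$, induction on $|C|$ shows that the models agree almost everywhere on each $w_C$.

For bounded continuous $h$, Eq. (6) gives

$$E_S[h(V_O)]=\sum_C\int E_{S\setminus C}\big[h\,w_C\big]\,dv_C.$$

Among the variables of $S\setminus C$, the function $hw_C$ involves only those in $O_C$. Every member of $C$ has a path to $c$ within $C$, so (8) applies with $D=C$. By Fubini's theorem, the models agree on $E_S[h(V_O)]$ for almost all fixed values of $V\setminus S$. By continuity they agree for all fixed values. □

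**Proof of sufficiency in Theorem 1**
Take two models that agree on the design. Their split models agree on $P_T$ for singletons and, by (ii), for all subsets of exposed loops. Apply Lemma 4 with $S=V$ and $O=\{Y\}$, and then Lemma 1. □

### 3.5 Identification: Necessity

Unless otherwise specified, each noise term below is independent and uniform on $(-1,1)$, and each unused coordinate is pure noise.

**Lemma 5** *If there is a recanting witness, $E(Y^g)$ is not identifiable from the full design.*

**Proof**
Let $W$ be a witness, and let $j\to W$ be the last arrow of a walk in $g$ from $X$ to $W$. Code $X$ as $1\{X=x\}$, and use only the first coordinate of each variable. For $\lambda\in\{0,1\}$, define

$$v_i=\eta\sum_{k\in pa(i)}v_k+\tau\varepsilon_i+1\{i=W\}\,\delta\cos(\Theta+\lambda v_j),$$

where $\Theta$ is a uniform angle belonging to the error of $W$. Both models are regular for small positive $\eta,\delta,\tau$. They agree on all experiments with one free variable, because $\Theta$ is uniform. The first coordinates form a model without vectors, so Lemma 4 with $O=S$ shows that they agree on the full design.

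Set $\tau=0$ for the moment. Let $N^*$ and $N$ be the values of the term $\delta\cos(\Theta+\lambda v_j)$ in the reference and modified solutions. Let $L$ be the matrix of linear coefficients within $V$, and let $L_g$ be its restriction to $g$. Put $b_i=\eta1\{(X\to i)\in g\}$, and let $\mathbf 1_W$ be the unit vector at $W$. Then

$$V^*=(I-L)^{-1}\mathbf 1_WN^*,\qquad V^g-V^*=(I-L_g)^{-1}\big(b+\mathbf 1_W(N-N^*)\big).$$

Consequently

$$Y^g=y_0+c_1N+c_2N^*,$$

where $y_0$ is a constant, $c_1$ sums $\eta^{\text{length}}$ over the walks from $W$ to $Y$ in $g$, and $c_2$ sums it over the remaining walks from $W$ to $Y$. Both sums are positive because $W$ is a witness.

When $\lambda=0$, the essential supremum of $Y^g$ is $y_0+(c_1+c_2)\delta$. When $\lambda=1$, the angles in $N$ and $N^*$ differ by $\kappa+O(\delta)$, uniformly in $\Theta$. Here $\kappa=1$ if $j=X$. Otherwise $\kappa=((I-L_g)^{-1}b)_j$, which lies in $(0,1)$ for small $\eta$. For small $\delta$ the difference of the angles stays in $[\kappa/2,2]$, so the two cosines cannot both approach one, and the supremum is strictly smaller.

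Some smooth compactly supported $h$ therefore has different values of $E[h(Y^g)]$ in the two models. By continuity this persists for small $\tau>0$. If the means of $Y^g$ happen to agree, recode $Y$ as $Y+\gamma h(Y)$ in both models. For small $\gamma\neq0$, the recoding preserves regularity and experimental agreement, and it separates the means. □

The next lemma extends example (1) to an arbitrary exposed loop. The difficulty is that the loop may consist of many cycles, and opening *any one* of them must erase the difference between the models exactly. We let each cycle bias a hidden sign, and let that sign control transmission around an earlier cycle.

**Lemma 6** *If a design does not test some exposed loop $C$, there are two regular models that agree on the design but whose split models have different values of $E(Y)$.*

**Proof**

*Step 1: Arranging the cycles.* Let $c$ be the vector at which the exposing path starts. Decompose the closed walk into simple cycles $\Gamma_0,\dots,\Gamma_q$, ordered so that $c\in\Gamma_0$ and each later cycle meets an earlier one.

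A *visit* is a pair $e=(k,i)$ with $i\in\Gamma_k$. Write $e^-$ for the preceding visit on the same cycle. Variable $i$ has at most $d_i$ visits. We distinguish three kinds.

- The *root* is $o=(0,c)$.
- For each $k\ge1$, choose $z_k\in\Gamma_k$ that lies on an earlier cycle, and call $(k,z_k)$ a *head*. Its *anchor* is the visit $(j,z_k)$ with the smallest $j$.
- All other visits are *relays*.

An anchor is the first visit of its variable, so it is never a head.

*Step 2: The equations.* Each visit has a phase $\alpha_e$, taken modulo $2\pi$, and an independent uniform angle $\Theta_e$ that belongs to the error of its variable. It emits the signal $Z_e=\cos\alpha_e+\varepsilon_e$, except that $Z_o=\cos\alpha_o$.

The input of $e$ is $s_e=\eta Z_{e^-}$, where $\eta>0$ is small. The input is *switched off*, $s_e=0$, when the variable $i$ of $e$ is a child of $X$ and receives a value other than $x_i$.

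Let $m_e$ be the product of $\sin\alpha_h$ over the heads $h$ anchored at $e$, with the empty product equal to one. For $\lambda\in\{0,1\}$, define the phases by

$$
\Theta_e=\begin{cases}
\alpha_e-s_e, & e\text{ a head},\\
\alpha_e-s_e-\tfrac12m_e\cos(\alpha_e-s_e), & e\text{ a relay},\\
\alpha_e-\lambda m_es_e, & e=o.
\end{cases}\tag{9}
$$

Each variable can compute its phases from its own inputs and errors, heads first. The relay equation has a unique smooth solution because its derivative in $\alpha_e$ is at least $\frac12$.

A variable of $C$ other than $c$ stores its signals in separate coordinates. The first two coordinates of $c$ are

$$(3+Z)(\cos\alpha_o,\sin\alpha_o),$$

where $Z$ is the signal of a second visit of $c$, or pure noise if there is no second visit. Further signals of $c$ occupy further coordinates. The given dimensions thus suffice.

Since $1<3+Z<5$, each signal, and also $\sin\alpha_o$, can be read from its variable by a bounded smooth function with bounded derivative. We fix such functions on the whole space, so the equations are defined under every intervention. Along the exposing path, the first variable after $c$ reads $\sin\alpha_o$ and each later one copies its predecessor, always adding noise. In the split model, therefore, $E(Y)=E(\sin\alpha_o)$.

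The Lipschitz constants within $C$ are $O(\eta)$, and the remaining dependencies are acyclic and downstream. This gives Definition 1(i). For (ii), take the continuous part of each error to be its uniform noise terms, together with $\Theta_o\in(0,2\pi)$ in the case of $c$. Both models are regular.

*Step 3: The distribution of the phases.* Consider any experiment, or the split model. Put $\chi_k=1$ if all variables of $\Gamma_k$ are free and no input on it is switched off. Put $\chi_k=0$ otherwise.

Condition on the $\varepsilon_e$, and retain only the visits of free variables. By unique solvability, (9) defines a bijection $\alpha\mapsto\Theta$ of a torus. The equation for $e$ involves only $\alpha_e$, $\alpha_{e^-}$ and heads of later cycles. The Jacobian is therefore block triangular, with one block per cycle. Write

$$\pi_k=\prod_{e\text{ on }\Gamma_k}(-\eta\sin\alpha_e).$$

The Jacobian determinant is positive and equals

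$$(1-\lambda\chi_0m_o\pi_0)\ \prod_{k\ge1}(1-\chi_k\pi_k)\prod_{e\text{ a free relay}}\Big(1+\tfrac12m_e\sin(\alpha_e-s_e)\Big), \tag{10}$$

where a term with $\chi_k=0$ is omitted. This is the density of the phases relative to independent uniform angles.

*Step 4: Cancellation.* Subtract (10) at $\lambda=0$ from (10) at $\lambda=1$, and expand the products. Every resulting term contains $\chi_0m_o\pi_0$. Integrate it against a bounded function of the variables in $C$.

These variables and all inputs $s_e$ are even functions of each phase other than $\alpha_o$. A term that is odd in such a phase integrates to zero. A surviving term must therefore obey two rules.

(a) If it contains $\pi_k$, it contains the factor $m_e\sin(\alpha_e-s_e)$ for every relay $e$ on $\Gamma_k$. Otherwise it is odd in $\alpha_e$.

(b) If it contains $m_e$, it contains $\chi_k\pi_k$ for every cycle $\Gamma_k$ whose head is anchored at $e$. Otherwise it is odd in the phase of that head.

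Every head is anchored at the root or at a relay on an earlier cycle. By induction on $k$, the only term that can survive uses the nonconstant part of every factor. It vanishes unless all $\chi_k=1$.

An experiment $(\xi,S)$ with all $\chi_k=1$ has $C\subseteq S$ and $\xi=x_i$ for all children of $X$ in $C$. The design includes no such experiment, since it would then test $C$. Thus, in every experiment of the design, the two models agree on the distribution of $C$. They generate the remaining variables from $C$ by the same equations, so they agree on the design.

*Step 5: The split model.* Here all $\chi_k=1$. Let $n$ be the number of visits and $n'$ the number of relays. Integrating the surviving term against $\sin\alpha_o$, we find that the two values of $E(Y)$ differ by

$$\pm\,2^{-n'}\eta^{n}\,E\Big[\prod_{e\text{ not a relay}}\sin^2\alpha_e\prod_{e\text{ a relay}}\sin\alpha_e\,\sin(\alpha_e-s_e)\Big],$$

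where the phases are now independent and uniform. Since $|s_e|\le2\eta$, the expectation tends to $2^{-n}$ as $\eta\to0$. The difference is nonzero for small $\eta>0$. □

**Proof of necessity in Theorem 1**
If (i) fails, apply Lemma 5. If (i) holds and (ii) fails, apply Lemmas 6 and 1. □

### 3.6 The Cost of Identification

Applying Theorem 1 to the design of all experiments with at most $k$ free variables gives the following.

**Corollary 2** (*Size of the experiments required*)
*Suppose that the distribution of $Y^g$ is identifiable from the full design. For $k\ge1$, it is identifiable from experiments with at most $k$ free variables if and only if every exposed loop has at most $k$ members.*

Under this supposition, studying one equation at a time suffices exactly when no loop is exposed.

For a contrasting case, let a firm with a $d$-dimensional action, $d\geq 2$, face $n$ scalar competitors. The arrows are $X\to A\to Y$ and $A\rightleftarrows B_j$ for $j=1,\dots,n$, and $g$ contains all of them. The exposed loops consist of $A$ and between one and $d$ competitors. It is therefore necessary and sufficient to test the firm against $\min(d,n)$ freely reacting competitors at a time.

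A recanting witness can be found in linear time by graph search. The second obstruction is much harder to detect.

**Theorem 2** *Deciding whether $SE_g$ is identifiable from the full design is coNP-complete. This remains true when one variable has dimension two, all others are scalar, and $g$ omits a single arrow.*

**Proof**
By Corollary 1, nonidentifiability is certified by a witness, or by a recanting loop with its exposing path. A loop can be presented as a connected collection of at most $|V|$ simple cycles: order the cycles as in Lemma 6 and discard those that add no new variable. The problem is therefore in coNP.

It is NP-complete to decide whether a directed graph $H$ has a simple cycle through two given vertices $a$ and $b$ (Fortune, Hopcroft and Wyllie 1980). Add new variables $X,Y$ and arrows $X\to a$, $X\to b$ and $a\to Y$. Give $a$ dimension two and all other variables dimension one. Let $g$ omit only $X\to b$.

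There is no witness. Every loop through $a$ is exposed, and $x_a\ne x_b$. A recanting loop therefore exists exactly when some closed walk through $a$ and $b$ visits $a$ at most twice and every other vertex at most once. Cutting such a walk at $a$ yields a simple cycle through $a$ and $b$, and any such cycle is itself such a walk. Hence the effect is unidentifiable exactly when $H$ has the required cycle. □

## 4 Conclusions

Path deactivation has a complete experimental identification theory in regular feedback models. A recanting witness asks one mechanism to respond to two treatment values. A recanting loop asks one circuit of mechanisms to run under a combination of treatment values that no experiment supplies. Nothing else obstructs identification. The dimension of a variable limits how often such a circuit can pass through it, and only a vector lets the resulting ambiguity leave the circuit.

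In acyclic models with independent errors, dimensions play no part in the criterion. Under feedback, the statement that two agents interact through a single number is an identifying assumption, much as a missing arrow is. Our analysis permits arbitrary dependence among the coordinates of one variable, but no hidden confounding between variables. The corresponding criterion for confounded models with prescribed dimensions is not settled here.
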